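\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Risk}{\mathcal{R}_n}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Minimax Hurst index estimation in fractional stochastic differential equations when the mesh does not tend to zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a Hurst index $H\in[H_0,H_1]\subset(0,1)$ from $n$ equidistant observations of a stochastic differential equation with additive fractional noise. The drift is unknown, bounded, time-dependent and Lipschitz in space. For meshes $\Delta$ bounded away from zero, uniformly consistent estimation is possible if and only if $\Delta\le(\log n)^{1/(2-2H_0)+o(1)}$. For a fixed mesh and $H_0\le\frac12<H_1$ the minimax rate is exactly $(\log n)^{-1/2}$, whereas drifts that do not depend on the state allow the rate $\log\log n/\log n$. For the lower bound we construct a random drift under which a Brownian diffusion imitates, in total variation, the observations of a drifted fractional Brownian motion of index $\frac12+c/\sqrt{\log n}$.
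\end{abstract}

\vskip0.3cm
{\bf 2020 AMS Classification Numbers:} 60G22, 62M09, 62C20, 60H10.
\vskip0.3cm

\section{Introduction}

Fractional Brownian motion (fBm) is the basic Gaussian model for a noise with memory, and its Hurst index $H$ measures the strength of that memory. The noise is seldom seen directly. More often one observes a system that it perturbs, such as the solution of the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
X_t=x+\int_0^t f(s,X_s)\,ds+B^H_t,\qquad t\ge0,
\end{equation}
at the times $\Delta,2\Delta,\dots,n\Delta$, without knowing the drift $f$.

When $\Delta\to0$ the increments of $X$ are dominated by the noise, and $H$ can be read from quadratic variations (see \cite{IL,Coeur} for Gaussian processes and \cite{KM,Yam} for SDEs). Gairing, Imkeller, Shevchenko and Tudor \cite{GIST} carried this out for \eqref{eq:sde} with a time-dependent drift that is bounded together with its space derivative. They work with $\Delta=n^{-\alpha}$, and obtain consistency for every $\alpha>0$ and asymptotic normality for sufficiently large $\alpha$. For a fixed mesh, polynomial rates are known in ergodic models with an autonomous parametric drift, under identifiability conditions \cite{HH,HR}. We are not aware of a result for the drift class of \cite{GIST} when the mesh does not vanish.

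Our purpose is to find out how far the consistency result of \cite{GIST} can be extended, and at what rate. Let $H\in[H_0,H_1]\subset(0,1)$ and let $\Delta$ be bounded away from zero. We prove the following.
\begin{itemize}
\item A uniformly consistent estimator exists if and only if $\Delta\le(\log n)^{1/(2-2H_0)+o(1)}$. In particular, the mesh may tend to infinity.
\item If $\Delta$ is fixed and $H_0\le\frac12<H_1$, the minimax risk is of exact order $(\log n)^{-1/2}$. If $H_0=\frac12$, we find its exact order for all these meshes.
\item If $\Delta$ is fixed and the drift depends on time only, the risk is $O(\log\log n/\log n)$.
\end{itemize}
The upper bounds in the first two statements are attained by an estimator that uses only the largest increment.

The closest earlier result is due to Kotekal \cite{Kot}. He showed that the variance of independent normal variables with unknown bounded means can be estimated at the rate $\log\log n/\log n$ and no faster; see also \cite{Mat} for a related deconvolution problem. Our third statement adapts his upper bound to fractional noise. One might expect the same rate for \eqref{eq:sde}, and our main result, Theorem~\ref{th:main}, shows that this is false. A dependence on the state, even one with vanishing Lipschitz constant, replaces the rate essentially by its square root.

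Consequently the usual device of random means with matched moments \cite{WBCL,Kot} cannot give the sharp bound. We use two other ingredients. First, a weak random drift can give a Brownian increment any law that is smoothly close to the normal one, up to a negligible error and whatever the starting point. Second, the law of a fractional Gaussian noise with index slightly above $\frac12$ is close to a mixture of products of such laws with \emph{bounded} shifts. The second step starts from the Hubbard--Stratonovich identity (compare \cite{BB}), which produces unbounded shifts, and from a band-limited frame as in \cite{FJ}. To remove the large shifts we use the fact that a small enough perturbation of a product is a mixture of products, an idea familiar from quantum information \cite{BCJ}.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:sde} contains the lower bounds. In Section~\ref{sec:estim} we construct the estimators and deduce the minimax rates. The classical results that we use are stated in the Appendix as (A1)--(A5).

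\section{Preliminaries: Fractional Brownian motion and its increments}\label{sec:prel}

The increments $\zeta^H_j=B^H_j-B^H_{j-1}$ form a stationary Gaussian sequence with unit variance. Its correlations are $R_H(j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ij\lambda}S_H(\lambda)\,d\lambda$, where
\[
S_H(\lambda)=2\sin(\pi H)\Gamma(2H+1)(1-\cos\lambda)\sum_{k\in\Z}|\lambda+2\pi k|^{-1-2H},\qquad S_{1/2}=1
\]
(see \cite{Ber}). On $[-\pi,\pi]$ we have $S_H(\lambda)=|\lambda|^{1-2H}(q_1+|\lambda|^{1+2H}q_2)$, where $q_1>0$ and $q_2\ge0$ are smooth in $(H,\lambda)$. Hence, uniformly for $H$ in a compact subset of $(0,1)$ and $0<|\lambda|\le\pi$,
\begin{equation}\label{eq:spec}
\partial_H\log S_H(\lambda)=-2\log|\lambda|+O(1),\qquad
|\partial_\lambda^k\partial_H\log S_H(\lambda)|\le C_k|\lambda|^{-k}\quad(k\ge1).
\end{equation}
In particular $H\mapsto S_H$ is Lipschitz from such a set into $L^1[-\pi,\pi]$. On such a set we also have $|R_H(j)|\le Cj^{2H-2}$ and $\sup_{H}\sup_{j\ge1}|R_H(j)|<1$. So there is $\nu\in(0,1)$ with
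\begin{equation}\label{eq:corr}
|R_H(j)|\le(1+|j|)^{-\nu},\qquad j\in\Z.
\end{equation}

We write $\T(S)$ for the Toeplitz matrix with entries $\frac1{2\pi}\int_{-\pi}^\pi e^{i(j-k)\lambda}S(\lambda)\,d\lambda$, $j,k\in\Z$, and $\T_n(S)$ for its restriction to $1\le j,k\le n$. The standard normal density is $\varphi$. The \emph{distance} between two laws is the $L^1$ distance of their densities. A \emph{random drift} is a jointly measurable random function, independent of the noise. The laws that it generates are always averaged over the drift.

\section{Stochastic differential equations that cannot be told apart}\label{sec:sde}

\subsection{The model}

Fix $0<H_0<H_1<1$, $M>0$ and $\Delta_0>0$. As in \cite{GIST}, let $\F$ be the class of continuous functions $f:[0,\infty)\times\R\to\R$ that are continuously differentiable in the space variable, with derivative $f'$, and satisfy
\[
\|f\|_\infty+\|f'\|_\infty\le M.
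\]
Let $\F^0\subset\F$ consist of the drifts that depend on time only. We observe the increments $\xi_j=X_{j\Delta}-X_{(j-1)\Delta}$, $1\le j\le n$, of the solution of \eqref{eq:sde}, where $\Delta=\Delta_n\ge\Delta_0$. The minimax risk is
\[
\Risk(\F)=\inf_{\hat H}\ \sup_{H\in[H_0,H_1],\,f\in\F}\E|\hat H-H|,
\]
and $\Risk(\F^0)$ is defined in the same way. Our bounds are expressed through
\[
\rho=\frac{\Delta^{1-H_0}}{\sqrt{\log n}}.
\]
Throughout, $n$ is sufficiently large. Unless stated otherwise, the constants $c,C>0$, those implicit in $\asymp$, and the threshold for $n$ depend only on $H_0,H_1,M,\Delta_0$.

We will use one elementary family of drifts. If $|y_j|\le M\Delta/2$ for $1\le j\le n$, then
\begin{equation}\label{eq:bump}
f(t)=2y_j\Delta^{-1}\sin^2(\pi t/\Delta),\qquad (j-1)\Delta\le t\le j\Delta,
\end{equation}
extended by zero, belongs to $\F^0$ and adds $y_j$ to the $j$-th increment.

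\subsection{Lower bounds}

The first bound needs only a random drift that depends on time, and its proof follows a standard pattern.

\begin{theorem}\label{th:easy}
For all $\Delta\ge\Delta_0$,
\[
\Risk(\F)\ge\Risk(\F^0)\ge c\,\frac{\log(1+\rho^2)}{\log(e+\Delta)}.
\]
\end{theorem}

\begin{proof}
Let $\delta=c\log(1+\rho^2)/\log(e+\Delta)$ with $c$ small. Then $\delta\le2c\le H_1-H_0$ and $\delta\le c\rho^2$. Moreover $|\Delta^{2\delta}-1|\le(1+\rho^2)^{Cc}-1\le Cc\rho^2$, with $C$ independent of $c$. For the indices $H_0$ and $H_0+\delta$, the noise increments have the spectral densities $\Sigma=\Delta^{2H_0}S_{H_0}$ and $\Sigma'=\Delta^{2H_0+2\delta}S_{H_0+\delta}$, and
\[
\int_{-\pi}^{\pi}|\Sigma'-\Sigma|\le C\Delta^{2H_0}\bigl(|\Delta^{2\delta}-1|+\delta\bigr)\le Cc\,\frac{\Delta^2}{\log n}.
\]
Add to the two noises independent stationary Gaussian sequences with spectral densities $(\Sigma'-\Sigma)_+$ and $(\Sigma-\Sigma')_+$ respectively. The two sums have the same law. For small $c$, the first $n$ terms of each added sequence are bounded by $M\Delta/2$ with probability at least $1-2/n$. Replace them by zero outside this event, realize them by \eqref{eq:bump}, and apply (A1).
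\end{proof}

For a fixed mesh this gives only $1/\log n$. The main result replaces $\rho^2$ by $\rho$ at the Brownian index.

\begin{theorem}\label{th:main}
There is $c=c(M,\Delta_0)>0$ with the following property. Let $\Delta_0\le\Delta\le\log n$ and
\[
\delta=c\,\frac{\sqrt{\Delta/\log n}}{\log(e+\Delta)}.
\]
Then there are random drifts $f\in\F$ and $f^0\in\F^0$ such that the laws of $(\xi_1,\dots,\xi_n)$ under
\[
dX_t=f(t,X_t)\,dt+dB^{1/2}_t\qquad\text{and under}\qquad dX_t=f^0(t)\,dt+dB^{1/2+\delta}_t
\]
are at distance at most $C/n$. Moreover $\|f'\|_\infty\le(\Delta\sqrt{\log n})^{-1}$.
\end{theorem}

\begin{remark}
Thus, for a fixed mesh, no test can distinguish uniformly over $\F$ between a Markov diffusion and a long-memory model of index $\frac12+c/\sqrt{\log n}$. This holds although the noise intensity is known. As usual in minimax bounds, the drifts depend on $n$.
\end{remark}

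The proof is given in Section~\ref{sec:proof}, after four lemmas.

\subsection{Auxiliary results}\label{sec:aux}

In this subsection the constants do not depend on the model. Put
\[
u=4\sqrt{\log n},\qquad v=u^{-6},\qquad\text{so that } e^{-u^2/2}=n^{-8}.
\]
For a function $r(x)=\int e^{i\omega x}\mu(d\omega)$, where $\mu$ is a complex measure, let
\[
\|r\|_\A=\int(1+|\omega|)^{12}\,|\mu|(d\omega).
\]
This norm is submultiplicative and translation invariant, and it dominates the supremum norm. It does not increase under $r\mapsto r(t\,\cdot)$ for $|t|\le1$. We call a probability density \emph{$\eta$-normal} if it equals $(1+r)\varphi$ with $\|r\|_\A\le\eta$. If $r$ is any real function with $\|r\|_\A\le\eta\le\frac13$, then $(1+r)\varphi$ is proportional to a $3\eta$-normal density.

A \emph{cell drift} is a function $f$ on $[0,1-v]\times\R$ with $\|f\|_\infty+\|f'\|_\infty\le1/u$, such that $f$ and $f'$ are continuous except at no more than two times. Let $W$ be a Brownian motion. A density $p$ is \emph{attainable} if there is a random cell drift such that, for \emph{every} starting point, the increment $X_{1-v}-X_0$ of the solution of $dX_t=f(t,X_t)dt+dW_t$ has density $p$. The attainable densities form a convex set.

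\begin{lemma}\label{lem:cell}
Every $u^{-19}$-normal density is within distance $n^{-2}$ of an attainable density.
\end{lemma}

The point is that the admissible perturbation is a power of $\log n$, while the error is a power of $n$.

\begin{proof}
Let $\K$ be the convex set of real $r\in L^1(\varphi)$ such that $\|(1+r)\varphi-p\|_{L^1}\le n^{-2}$ for some attainable $p$.

The drifts below contain a random displacement $G$, spread evenly over a time interval of length at least $\frac14$. The density of $G$ will be at most twice that of $N(0,v)$. Replacing $G$ by $G1_{\{|G|\le u^{-2}\}}$ bounds this part of the drift by $4u^{-2}$ and changes the law of the increment by at most $8n^{-8}$. To prove membership of $\K$ we may therefore compute with the untruncated $G$.

The choice $G\sim N(0,v)$, with no other drift, gives the density $\varphi$. Hence $\K$ contains the ball of radius $\frac12n^{-2}$ about $0$. Its Minkowski functional $N(r)=\inf\{t>0:r/t\in\K\}$ is thus sublinear and at most $2n^2\|r\|_{L^1(\varphi)}$. Consequently
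\[
\|r\|_*=\sup_{\gamma\in\R}N\bigl(\Re(e^{i\gamma}r)\bigr)
\]
is a continuous seminorm on the complex space $L^1(\varphi)$. Put
\[
e_\omega(x)=e^{i\omega x}-e^{-\omega^2/2},\qquad w=\sup_{\omega\in\R}\frac{\|e_\omega\|_*}{(1+|\omega|)^{12}}<\infty .
\]
It suffices to prove $w\le Cu^{18}$. Indeed, if $(1+r)\varphi$ is $u^{-19}$-normal, then $\int r\varphi=0$, so $r=\int e_\omega\,\mu(d\omega)$. This gives $N(r)\le w\|r\|_\A<1$, and therefore $r\in\K$.

\emph{Step 1: low frequencies.} Let $|\omega|\le\sqrt v$. Use only the displacement $G$, with density
\[
1+\tfrac12\Re\bigl[e^{i\gamma}\bigl(e^{i\omega y/v}-e^{-\omega^2/(2v)}\bigr)\bigr]
\]
relative to $N(0,v)$. For $G\sim N(0,v)$, the conditional law of $G$ given the increment $\xi$ is $N(v\xi,v(1-v))$. So the increment now has density $1+\frac12e^{-\omega^2(1-v)/(2v)}\Re(e^{i\gamma}e_\omega)$ relative to $\varphi$. It follows that
\begin{equation}\label{eq:low}
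\|e_\omega\|_*\le4\qquad\text{for }|\omega|\le u^{-3}.
\end{equation}

\emph{Step 2: two oscillating pulses with a common random phase.} Fix $\Omega>0$ and set
\[
K=\lceil2u^3(1+\Omega)^2\rceil,\qquad d=\Omega/K,\qquad 0<a\le\frac1{8K}.
\]
Then $2d\le u^{-3}$ and $Kd^2\le1$. For an integer $3\le k\le K$ let $\omega=kd$, $\tau=1/k$ and $q=e^{-\omega^2\tau/2}$. The function
\[
h_\vartheta(t,x)=1+a\,e^{-\omega^2(\tau-t)/2}\cos(\omega x+\vartheta),\qquad0\le t\le\tau,
\]
solves $\partial_th+\frac12h''=0$. Fix $\gamma$ and draw $\vartheta$ uniformly from $[0,2\pi]$. Use the drift $h_\vartheta'/h_\vartheta$ during the first $\tau$ units of time, and $h_{\vartheta+\gamma}'/h_{\vartheta+\gamma}$, shifted in time, during the last $\tau$ units. In between, use an independent displacement $G\sim N(0,v)$. The pulses are bounded by $2a\omega\le u^{-3}$ and their derivatives by $4a\omega^2\le u^{-3}$. After truncation of $G$ this is therefore a cell drift.

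Let $D_1,D_2,D_3$ be independent centered normal variables with variances $\tau,1-2\tau,\tau$, and let $\xi=D_1+D_2+D_3$. The starting point can be absorbed into the uniform phase. By (A4), the increments over the three time intervals have, relative to the law of $(D_1,D_2,D_3)$, the density
\[
\E_\vartheta\Bigl[\frac{1+aU_1}{1+aV_1}\cdot\frac{1+aU_2}{1+aV_2}\Bigr],
\]
where
\begin{align*}
U_1&=\cos(\omega D_1+\vartheta),& V_1&=q\cos\vartheta,\\
U_2&=\cos(\omega\xi+\vartheta+\gamma),& V_2&=q\cos(\omega(D_1+D_2)+\vartheta+\gamma).
\end{align*}
Expand each ratio as $1+\sum_{m\ge1}a^m(U_i-V_i)(-V_i)^{m-1}$, average over $\vartheta$, and condition on $\xi$. The term linear in $a$ vanishes, and we obtain
\begin{equation}\label{eq:series}
\sum_{m\ge2}a^mP_m\in\K
\end{equation}
for functions $P_m$ of $\xi$ that do not depend on $a$. Each $P_m$ has mean zero, since the total mass is one for all small $a$.

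Before conditioning, the coefficient of $a^m$ is a linear combination of terms $\exp(i\omega\sum_{l\le m}\pm Z_l)$ with $Z_l\in\{0,D_1,D_1+D_2,\xi\}$. The moduli of its coefficients sum to at most $4m$. Conditioning turns such a term into $c'e^{i\omega'\xi}$ with $|c'|\le1$ and $|\omega'|\le m\Omega$. As $P_m$ has mean zero, each $e^{i\omega'\xi}$ may be replaced by $e_{\omega'}(\xi)$. Therefore
\begin{equation}\label{eq:Pm}
\|P_m\|_*\le4m^{13}\,w\,(1+\Omega)^{12}.
\end{equation}

\emph{Step 3: the quadratic term telescopes.} The average over $\vartheta$ of the coefficient of $a^2$ is
\[
-\frac q2\bigl(\cos\omega D_1+\cos\omega D_3-2q\bigr)
+\frac12\Re\Bigl[e^{i\gamma}\bigl(e^{i\omega(D_2+D_3)}-qe^{i\omega D_2}-qe^{i\omega\xi}+q^2e^{i\omega(D_1+D_2)}\bigr)\Bigr].
\]
Write $E_\omega=e^{i\omega\xi+\omega^2/2}$. If $D$ is a sum of some of the $D_i$ and has variance $t$, then $\E[e^{i\omega D}\mid\xi]=e^{-\omega^2t/2}E_{t\omega}$. Since $\omega\tau=d$, the sum of the four exponentials has conditional expectation
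\[
e^{-\omega^2/2}\bigl[q^{-1}(E_{\omega-d}-E_{\omega-2d})-q(E_\omega-E_{\omega-d})\bigr]=F_{k-1}-F_k,
\]
where
\[
F_j=e^{-j(j+1)d^2/2}\bigl(E_{jd}-E_{(j-1)d}\bigr),\qquad j\ge1.
\]
Thus
\[
P_2=-q\,e^{-\omega^2\tau(1-\tau)/2}\Re e_d+\tfrac12\Re\bigl[e^{i\gamma}(F_{k-1}-F_k)\bigr].
\]
Here $\gamma$ is arbitrary. So \eqref{eq:low}, \eqref{eq:series}, \eqref{eq:Pm} and the sublinearity of $N$ give
\[
\tfrac12\|F_k-F_{k-1}\|_*\le a^{-2}+4+\sum_{m\ge3}a^{m-2}\|P_m\|_*\le C\bigl(a^{-2}+aw(1+\Omega)^{12}\bigr).
\]
By \eqref{eq:low}, $\|F_1\|_*$ and $\|F_2\|_*$ are at most $8$. Finally
\[
e_\Omega=\sum_{j=1}^Ke^{(j(j+1)-K^2)d^2/2}F_j,
\]
and the coefficients in this sum are at most $2$. Hence, for an absolute constant $C_*\ge4$,
\[
\|e_\Omega\|_*\le C_*K^2\bigl(a^{-2}+aw(1+\Omega)^{12}\bigr).
\]
The choice $a=1/(2C_*K^2)$ yields $\|e_\Omega\|_*\le(Cu^{18}+w/2)(1+\Omega)^{12}$. Since $\|e_{-\Omega}\|_*=\|e_\Omega\|_*$ and $w<\infty$, we conclude that $w\le2Cu^{18}$.
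\end{proof}

We turn to the dependence between different increments. The identity $e^{y^2/2}=\int e^{zy}\varphi(z)\,dz$ writes $e^{\langle\psi,x\rangle^2/2}$ as a mixture of products, but with unbounded $z$. The next lemma trades the large values of $z$ for small perturbations of the factors.

\begin{lemma}\label{lem:factor}
Let $\psi\in[-1,1]^m$, $Y\ge1$ and $b=C\bigl(Y+\sqrt{m\log(mu)}\bigr)$, where $C$ is a sufficiently large absolute constant. There is a function $\Phi$ with $0\le\Phi(y)\le e^{y^2/2}$, and $\Phi(y)=e^{y^2/2}$ for $|y|\le Y$, such that $x\mapsto\Phi(\langle\psi,x\rangle)$ is an integral, with respect to a finite positive measure, of functions
\begin{equation}\label{eq:prod}
\prod_{j=1}^me^{g_jx_j}\bigl(1+r_j(x_j)\bigr),\qquad|g_j|\le b|\psi_j|,\quad r_j\text{ real},\quad\|r_j\|_\A\le u^{-22}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta_\omega=u^{-22}(1+|\omega|)^{-12}$, and let $\vartheta_1,\dots,\vartheta_m$ be independent uniform phases. Then
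\[
\E\Bigl[\Bigl(1+\cos\bigl(\gamma-\textstyle\sum_j\vartheta_j\bigr)\Bigr)\prod_{j}\bigl(1+\eta_\omega\cos(\omega\psi_jx_j+\vartheta_j)\bigr)\Bigr]
=1+(\eta_\omega/2)^m\cos(\omega\langle\psi,x\rangle+\gamma).
\]
The first factor on the left is nonnegative. So the right-hand side is a positive mixture of functions \eqref{eq:prod} with $g=0$, as is the constant $1$. Integrating over $\omega$, we see that the same is true of $1+t(\langle\psi,x\rangle)$ for every real function $t(y)=\int\hat t(\omega)e^{i\omega y}d\omega$ with
\begin{equation}\label{eq:small}
\int|\hat t(\omega)|\,(2/\eta_\omega)^m\,d\omega\le1 .
\end{equation}

Let $k=12m+2$. Let $\chi$ be the convolution of $1_{[-2Y,2Y]}$ with $k$ copies of the uniform density on $[-1/k,1/k]$. Then $0\le\chi\le1$ and $\chi=1$ on $[-Y,Y]$. For real $z$ and $\omega$,
\[
\Bigl|\int\chi(y)e^{(z-i\omega)y}dy\Bigr|\le4Ye^{3Y|z|}\min(1,k/|\omega|)^k .
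\]
Define
\[
\Phi(y)=\int_{|z|\le b}e^{zy}\varphi(z)\,dz+\chi(y)\int_{|z|>b}e^{zy}\varphi(z)\,dz .
\]
This function compares with $e^{y^2/2}$ as required. With $p_0=\int_{-1}^1\varphi$, it can be written as
\[
\Phi(y)=\int_{1<|z|\le b}e^{zy}\varphi(z)\,dz+\int_{-1}^1e^{sy}\bigl(1+t_s(y)\bigr)\varphi(s)\,ds,\qquad
t_s(y)=\frac{\chi(y)}{p_0}\int_{|z|>b}e^{(z-s)y}\varphi(z)\,dz.
\]
It remains to check \eqref{eq:small} for $t_s$, $|s|\le1$. If $b\ge24Y$, then $3Y|z|\le z^2/8$ for $|z|>b$, and so
\[
|\hat t_s(\omega)|\le C'Ye^{3Y-b^2/4}\min(1,k/|\omega|)^k .
\]
Also $\int(1+|\omega|)^{12m}\min(1,k/|\omega|)^kd\omega\le4k(2k)^{12m}$. The left-hand side of \eqref{eq:small} is therefore at most $\exp\bigl(C''Y+C''m\log(mu)-b^2/4\bigr)$, with $C''$ absolute. This is at most $1$ if $C$ is large.
\end{proof}

We now apply this lemma at all scales. The bounds on the shifts have to be summable over the scales, since otherwise powers of $\log\log n$ would be lost.

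\begin{lemma}\label{lem:mix}
Let $S$ be positive, even, $2\pi$-periodic and smooth off $2\pi\Z$. Suppose that, for $0<|\lambda|\le\pi$,
\begin{equation}\label{eq:symbol}
2\eps\le\log S(\lambda)\le4\eps\log\frac{10}{|\lambda|},\qquad|(\log S)^{(k)}(\lambda)|\le C_k\,\eps|\lambda|^{-k}\quad(1\le k\le20).
\end{equation}
There are $\eps_0,C_\sharp>0$ and a threshold for $n$, depending only on the $C_k$, such that the following holds for $u^{-5/4}\le\eps\le\eps_0$. The law $N(0,\T_n(S))$ is within distance $1/n$ of a mixture of densities $\prod_{j=1}^np_j(x_j-g_j)$, in which all $p_j$ are $u^{-20}$-normal and $|g_j|\le C_\sharp u\eps$.
\end{lemma}

\begin{proof}
We take $\eps_0\le1/32$, so that $S(\lambda)\le(10/|\lambda|)^{1/8}$.

\emph{Step 1: a frame.} Put $A=1-(1+u^{-4})/S$. By \eqref{eq:symbol} we have $\eps/2\le A\le4\eps\log(10/|\lambda|)$ and $|A^{(k)}|\le C\eps|\lambda|^{-k}$. It follows that $|(\sqrt A)^{(k)}|\le C\sqrt\eps\,|\lambda|^{-k}$ for $1\le k\le20$.

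Choose smooth, even, $2\pi$-periodic functions $\beta_\ell$, $\ell\ge0$, with $\sum_\ell\beta_\ell^2=1$ on $0<|\lambda|\le\pi$ and $|\beta_\ell^{(k)}|\le C2^{\ell k}$ for $k\le20$. We require that, within $[-\pi,\pi]$, $\beta_\ell$ vanishes unless $2^{-\ell-2}\pi\le|\lambda|\le2^{-\ell}\pi$. Define
\[
\psi_\ell(j)=\frac{2^{\ell/2}}{2\pi}\int_{-\pi}^{\pi}\beta_\ell(\lambda)\sqrt{A(\lambda)}\,e^{ij\lambda}d\lambda,\qquad
\psi_{\ell,k}=\psi_\ell(\cdot-2^\ell k),\qquad\sigma_\ell=\sqrt{\eps(\ell+1)}.
\]
Integration by parts gives
\begin{equation}\label{eq:decay}
|\psi_\ell(j)|\le C\sigma_\ell\,2^{-\ell/2}(1+2^{-\ell}|j|)^{-20}.
\end{equation}
In particular $|\psi_\ell|\le1$ if $\eps_0$ is small. Parseval's identity on $[-2^{-\ell}\pi,2^{-\ell}\pi]$ gives $\sum_{k\in\Z}\psi_{\ell,k}\otimes\psi_{\ell,k}=\T(\beta_\ell^2A)$ on $\ell^2(\Z)$.

Choose $L$ with $u^6\le2^L<2u^6$, and put $A_L=A\sum_{\ell\le L}\beta_\ell^2$ and $S_L=(1-A_L)^{-1}$. Then $S_L\le S/(1+u^{-4})$, with equality for $2^{-L}\pi\le|\lambda|\le\pi$. Also $S_L=1$ for $|\lambda|\le2^{-L-2}\pi$. Hence
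\begin{equation}\label{eq:SL}
S_L\le Cu^{3/4}\le\frac u2,\qquad S-S_L\ge\frac{u^{-4}}2,\qquad\int_{-\pi}^\pi(S-S_L)\le Cu^{-4}.
\end{equation}

\emph{Step 2: reduction to finitely many vectors of finite support.} Let $\tilde\psi_\ell$ be $\psi_\ell$ restricted to $|j|\le2^\ell\sqrt u$, and let $\tilde\psi_{\ell,k}$ be the corresponding translates. By \eqref{eq:decay},
\begin{equation}\label{eq:trunc}
|\psi_\ell(j)-\tilde\psi_\ell(j)|\le Cu^{-9}\sigma_\ell\,2^{-\ell/2}(1+2^{-\ell}|j|)^{-2}.
\end{equation}
Let $Q_\infty=\sum_{\ell\le L}\sum_{k\in\Z}\tilde\psi_{\ell,k}\otimes\tilde\psi_{\ell,k}$. The norm of a symmetric matrix is at most its largest absolute row sum. So \eqref{eq:decay} and \eqref{eq:trunc} give $\|Q_\infty-\T(A_L)\|\le C(L+1)^2u^{-9}\le u^{-8}$. By \eqref{eq:SL} and the resolvent identity,
\begin{equation}\label{eq:res}
\|Q_\infty\|\le1-1/u,\qquad\|(I-Q_\infty)^{-1}-\T(S_L)\|\le u^{-6}.
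\end{equation}

Let $Q\le Q_\infty$ be the part of the sum with $|2^\ell k|\le2n$. It has at most $9n$ terms, all supported in $J=\{-3n,\dots,3n\}$. Each support has diameter at most $u^7$. So $Q^m$ and $Q_\infty^m$ have the same restriction to $\{1,\dots,n\}$ for $m\le\sqrt n$. By the Neumann series, the restrictions of $\Gamma=(I-Q)^{-1}$ and of $(I-Q_\infty)^{-1}$ differ in norm by at most $2u(1-1/u)^{\sqrt n}\le u^{-6}$.

Write $\Gamma_n$ for the restriction of $\Gamma$. By \eqref{eq:SL} and \eqref{eq:res}, the matrix $\T_n(S)-\Gamma_n$ is nonnegative definite, with diagonal entries at most $Cu^{-4}$. All coordinates of a centered Gaussian vector with this covariance are bounded by $u\eps$, except on an event of probability $O(n^{-7})$. Such a vector can be absorbed into the shifts $g_j$. It therefore suffices to prove the lemma for $N(0,\Gamma_n)$, with distance $O(n^{-7})$.

\emph{Step 3: the mixture.} The law $N(0,\Gamma_n)$ is a marginal of the Gaussian law on $\R^J$ with density proportional to
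\begin{equation}\label{eq:gibbs}
\prod_{\ell\le L}\ \prod_{|2^\ell k|\le2n}\exp\bigl(\tfrac12\langle\tilde\psi_{\ell,k},x\rangle^2\bigr)\ \prod_{j\in J}\varphi(x_j).
\end{equation}
Under this law $\langle\tilde\psi_{\ell,k},x\rangle$ has variance $\langle\tilde\psi_{\ell,k},\Gamma\tilde\psi_{\ell,k}\rangle$. Since $\Gamma\le(I-Q_\infty)^{-1}$, this is at most
\[
2\langle\psi_\ell,\T(S_L)\psi_\ell\rangle+u\|\psi_\ell-\tilde\psi_\ell\|_2^2+u^{-6}\|\psi_\ell\|_2^2\le C\sigma_\ell^2\,2^{\ell/8}.
\]
Here we used \eqref{eq:decay}--\eqref{eq:res} and the bound $S_L\le C2^{\ell/8}$ on the support of $\beta_\ell$. Set $Y_\ell=Cu\sigma_\ell2^{\ell/16}\ge1$, with $C$ large. Then $|\langle\tilde\psi_{\ell,k},x\rangle|\le Y_\ell$ holds for all factors simultaneously, with probability $1-O(n^{-7})$.

Replace each exponential in \eqref{eq:gibbs} by the function of Lemma~\ref{lem:factor}, with $Y=Y_\ell$ and $m\le3\cdot2^\ell\sqrt u$. This does not increase the density, and leaves it unchanged on the event just described. After normalization the law has therefore moved by $O(n^{-7})$.

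The new density is a positive mixture of functions $\prod_{j\in J}e^{g_jx_j}(1+r_j(x_j))\varphi(x_j)$. Each $j$ lies in at most $3(L+1)\sqrt u\le u$ of the supports. Hence $\|r_j\|_\A\le(1+u^{-22})^u-1\le2u^{-21}$. By \eqref{eq:decay} we have $\sum_k|\psi_{\ell,k}(j)|\le C\sigma_\ell2^{-\ell/2}$, and so
\[
|g_j|\le C\sum_{\ell\le L}\bigl(u\sigma_\ell2^{\ell/16}+2^{\ell/2}u^{1/4}\sqrt{\log u}\bigr)\sigma_\ell2^{-\ell/2}
\le Cu\eps+C\sqrt\eps\,u^{1/4}\log^2u\le Cu\eps .
\]
The last inequality uses $\eps\ge u^{-5/4}$. Each factor $e^{g_jx}(1+r_j(x))\varphi(x)$ is proportional to $p_j(x-g_j)$ for a $u^{-20}$-normal density $p_j$. Absorb the normalizing constants into the mixing measure, and integrate out the coordinates outside $\{1,\dots,n\}$.
\end{proof}

The last lemma will let us give the two equations the same noise intensity.

\begin{lemma}\label{lem:conv}
Let $u^{-5/4}\le\theta\le\frac12$. There is a random variable $U$ with $|U|\le8u\theta$ and the following property. If $\zeta$ is independent of $U$ and has a $u^{-20}$-normal density, then the density of $\sqrt{1-\theta}\,\zeta+U$ is within distance $n^{-2}$ of a $u^{-19}$-normal density.
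\end{lemma}

\begin{proof}
Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Let $U$ have density proportional to $\chi(y/(4u\theta))\,\varphi(y/\sqrt\theta)$. Write $s=1-\theta$, let $(1+r)\varphi$ be the density of $\zeta$, and let $Z\sim N(0,1)$. A rotation of coordinates shows that the density of $\sqrt s\,\zeta+U$ is proportional to $(1+r_1-r_2)\varphi$, where
\[
r_1(x)=\E\,r(\sqrt s\,x-\sqrt\theta Z),\qquad
r_2(x)=\E\Bigl[\bigl(1+r(\sqrt s\,x-\sqrt\theta Z)\bigr)\,(1-\chi)\Bigl(\frac{x+\sqrt{s/\theta}\,Z}{4u}\Bigr)\Bigr].
\]
Clearly $\|r_1\|_\A\le u^{-20}$. Replacing $r_2$ by $\chi(\cdot/u)r_2$ costs at most $4n^{-8}$ in $L^1(\varphi)$. The function
\[
x\mapsto\chi(x/u)\,(1-\chi)\bigl((x+\sqrt{s/\theta}\,Z)/(4u)\bigr)
\]
vanishes identically unless $|Z|\ge2u\sqrt\theta$. As a function of $x/u$ it is supported in $[-2,2]$, with derivatives bounded uniformly in $Z$, so its $\A$-norm is at most $C$. Hence $\|\chi(\cdot/u)r_2\|_\A\le Ce^{-2u^2\theta}\le u^{-20}$. Normalizing completes the proof.
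\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

\begin{proof}
Let $c_1,c_2\in(0,1)$ be small constants, and set
\[
\eps=\frac{c_1\sqrt\Delta}{u},\qquad\delta=\frac{c_2\,\eps}{\log(e+\Delta)},\qquad\theta=1-e^{-3\eps},\qquad\kappa=\frac{\Delta}{1-v}.
\]
Since $\Delta_0\le\Delta\le\log n$, we have $u^{-5/4}\le\eps\le c_1/4$, and also $\eps\le\theta\le3\eps$. We compare the laws of the rescaled observations $\kappa^{-1/2}\xi_j$.

\emph{The fractional equation.} The rescaled increments of $B^{1/2+\delta}$ have spectral density $\Sigma=(1-v)\Delta^{2\delta}S_{1/2+\delta}$. Integrate \eqref{eq:spec} over $H\in[\frac12,\frac12+\delta]$. For $c_2=c_2(\Delta_0)$ small we obtain
\[
-\eps\le\log\Sigma(\lambda)\le\eps\log(10/|\lambda|),
\]
and $S=\Sigma/(1-\theta)$ satisfies \eqref{eq:symbol} with absolute constants $C_k$. For small $c_1$, Lemma~\ref{lem:mix} applies to $S$.

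Let $U_1,\dots,U_n$ be independent copies of the variable in Lemma~\ref{lem:conv}. Define $f^0$ by \eqref{eq:bump} with $y_j=\sqrt\kappa\,U_j$. This is admissible for small $c_1$, because $|y_j|\le24c_1\sqrt{\kappa\Delta}\le M\Delta/2$. The rescaled observations then have the law of
\[
\sqrt{1-\theta}\,Z+(U_1,\dots,U_n),\qquad Z\sim N(0,\T_n(S)).
\]
Apply Lemma~\ref{lem:mix} to $Z$. Then apply Lemmas~\ref{lem:conv} and~\ref{lem:cell} to each coordinate of each product in the mixture. The errors add over the $n$ coordinates. So the law is within $C/n$ of a mixture of densities
\begin{equation}\label{eq:target}
\prod_{j=1}^np_j(x_j-g_j),\qquad p_j\text{ attainable},\quad|g_j|\le C_\sharp u\eps .
\end{equation}
To make the choice of $p_j$ measurable, fix a sequence that is dense in the attainable densities, and take its first member within $3n^{-2}$ of the density to be approximated.

\emph{The Brownian equation.} We realize this mixture. Draw $(g_j,p_j)_{j\le n}$ from the mixing measure. Given these, draw independent cell drifts $f_j$ that attain $p_j$. With $t_j=(j-1)(1-v)$, define
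\[
\tilde f(t_j+t,x)=\frac{g_j}{1-v}+f_j\Bigl(t,\ x-\frac{g_jt}{1-v}\Bigr),\qquad0\le t<1-v,
\]
and let $\tilde f=0$ from time $n(1-v)$ on. Let $d\tilde X_t=\tilde f(t,\tilde X_t)dt+dW_t$. On the $j$-th cell, $\tilde X_{t_j+t}-g_jt/(1-v)$ solves the equation with drift $f_j$. Given $(g_i,p_i)_{i\le n}$, both $f_j$ and the Brownian increments on this cell are independent of the past. Since $p_j$ is attained from every starting point, the increments of $\tilde X$ over the cells have the conditional density \eqref{eq:target}.

The process $X_t=\sqrt\kappa\,\tilde X_{t/\kappa}$, started at $x$, solves \eqref{eq:sde} with $H=\frac12$ and $f(t,y)=\kappa^{-1/2}\tilde f(t/\kappa,\kappa^{-1/2}y)$. Its rescaled observations are these increments. Moreover
\[
\|f\|_\infty\le2C_\sharp c_1+\frac1{u\sqrt\Delta},\qquad\|f'\|_\infty\le\frac1{u\Delta},
\]
and the sum of these bounds is at most $M$ for small $c_1$ and large $n$.

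Finally, $f$ has at most $3n$ times of discontinuity. Multiply it by a continuous function of time, with values in $[0,1]$, that vanishes near these times and equals $1$ outside a set of measure $n^{-2}$. The new drift belongs to $\F$, and by (A5) the law changes by at most $M/n$.
\end{proof}

\section{Estimation of the Hurst parameter}\label{sec:estim}

When the mesh does not vanish, the drift can affect quadratic variations at leading order. Its effect on each single increment is bounded, however, while the noise is not. This suggests using the extremes.

Let $k=\lceil3/\Delta_0\rceil$, so that $\log(k\Delta)\asymp\log(e+\Delta)$, and let $n'=\lfloor n/k\rfloor$. For $j\le n'$,
\begin{equation}\label{eq:incr}
\Xi_j:=X_{jk\Delta}-X_{(j-1)k\Delta}=(k\Delta)^H\zeta_j+y_j,\qquad|y_j|\le Mk\Delta,
\end{equation}
where $(\zeta_j)$ has the law of $(\zeta_j^H)$. Let $\hat H$ be the point of $[H_0,H_1]$ nearest to
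\[
\frac1{\log(k\Delta)}\,\log\frac{\max_{j\le n'}|\Xi_j|}{\sqrt{2\log n'}} .
\]
This estimator does not use the value of $M$.

\begin{theorem}\label{th:upper}
For all $\Delta\ge\Delta_0$, $H\in[H_0,H_1]$ and $f\in\F$,
\[
\E|\hat H-H|\le C\,\frac{\log(1+\rho)}{\log(e+\Delta)} .
\]
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:corr} is a correlation function by P\'olya's criterion. Comparing with it by (A2), we get $\E\max_j\zeta_j\ge\sqrt{2\log n'}-C$ uniformly in $H$. The other statements in (A2) then give $\E(\max_j|\zeta_j|-\sqrt{2\log n'})^2\le C$. By \eqref{eq:incr},
\[
\frac{\max_j|\Xi_j|}{\sqrt{2\log n'}}=(k\Delta)^H(1+\eta_1+\eta_2),\qquad\E\eta_1^2\le\frac C{\log n},\qquad|\eta_2|\le C'\rho_H,
\]
where $\rho_H=\Delta^{1-H}/\sqrt{\log n}\le C\rho$. We claim that, on the event $|\eta_1|\le\frac14$,
\begin{equation}\label{eq:err}
|\hat H-H|\log(k\Delta)\le2|\eta_1|+C\log(1+\rho).
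\end{equation}
If $\hat H\ge H$, the left-hand side is at most $\log(1+|\eta_1|+C\rho)$. If $\hat H<H$ and $C'\rho_H\le\frac14$, it is at most $2|\eta_1|+2|\eta_2|$, and $|\eta_2|\le\min(\frac14,C\rho)$. In the remaining case $\rho_H$ is bounded below, so $\Delta$ is large and $\Delta^{H-H_0}=\rho/\rho_H\le C\rho$. Then $0<H-\hat H\le H-H_0\le\log(C\rho)/\log\Delta$. This proves \eqref{eq:err}.

The event $|\eta_1|>\frac14$ has probability at most $C/\log n$. By concavity,
\[
\log(1+\rho)\ge\frac{\log(1+\Delta^{1-H_0})}{\sqrt{\log n}}\ge c\,\frac{\log(e+\Delta)}{\sqrt{\log n}} .
\]
So both this probability and $\E|\eta_1|$ are dominated by the asserted bound.
\end{proof}

Without dependence on the state one can do much better. The next theorem is the analogue for fractional noise of the upper bound in \cite{Kot}. We prove it with characteristic functions in place of cumulants.

\begin{theorem}\label{th:free}
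For a fixed mesh $\Delta$ we have $\Risk(\F^0)=O(\log\log n/\log n)$.
\end{theorem}

\begin{proof}
Constants may now depend on $\Delta$. The $y_j$ in \eqref{eq:incr} are deterministic. Their empirical law $\mu$ is supported in $[-b,b]$, where $b=Mk\Delta+(k\Delta)^2\ge1$. The empirical characteristic function of the $\Xi_j$ has mean $e^{-Vz^2/2}\hat\mu(z)$, where $V=(k\Delta)^{2H}$ and $\hat\mu(z)=\int e^{izy}\mu(dy)$. By (A3) and \eqref{eq:corr}, its variance is at most $Cn^{-\nu}$.

Choose $H'\in[H_0,H_1]$ and a law $\mu'$ on $[-b,b]$ that minimize, up to $1/n$, the $L^2[-1,1]$ distance between the empirical characteristic function and $e^{-V'z^2/2}\hat\mu'(z)$, where $V'=(k\Delta)^{2H'}$. With probability at least $1-Cn^{-\nu/2}$,
\[
\|e^{-Vz^2/2}\hat\mu-e^{-V'z^2/2}\hat\mu'\|_{L^2[-1,1]}\le3n^{-\nu/4}.
\]
It suffices to deduce from this that $|V-V'|\le C\log\log n/\log n$. By symmetry assume $t=V-V'>0$, and put
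\[
F(z)=e^{-tz^2/2}\hat\mu(z)-\hat\mu'(z),\qquad y=8b/t\ge1 .
\]
The function $F$ is entire, $\|F\|_{L^2[-1,1]}\le Cn^{-\nu/4}$, and $F(iy)\ge e^{3by}-e^{by}\ge1$. On the circle $|z|=10y$ we have $|F|\le2e^{410by}$. So its Taylor polynomial $P$ of degree less than $m$ satisfies
\[
|F(z)-P(z)|\le4e^{410by}\bigl(|z|/(10y)\bigr)^m\qquad\text{for }|z|\le y.
\]
The $j$-th Legendre polynomial has modulus at most $(3y)^j$ at $iy$. Expanding $P$ in these polynomials gives $|P(iy)|\le m(3y)^m\|P\|_{L^2[-1,1]}$. Altogether,
\[
1\le Cm(3y)^mn^{-\nu/4}+Cm\,e^{410by}(3/10)^m .
\]
For $m=\lceil C'y\rceil$ with $C'$ large, the second term is at most $\frac12$. Hence $\log n\le Cy\log(3y)$, which gives $t\le C\log\log n/\log n$.
\end{proof}

We can now combine the upper and lower bounds.

\begin{theorem}\label{th:rates}
Let $\Delta=\Delta_n\ge\Delta_0$.
\begin{enumerate}[(a)]
\item $\Risk(\F)\to0$ if and only if
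\[
\limsup_{n\to\infty}\frac{\log\Delta_n}{\log\log n}\le\frac1{2-2H_0}.
\]
\item If $\Delta$ is fixed and $H_0\le\frac12<H_1$, then $\Risk(\F)\asymp(\log n)^{-1/2}$, with constants that also depend on $\Delta$. In particular $\Risk(\F^0)=o(\Risk(\F))$.
\item If $H_0=\frac12$, or if $\rho\ge1$, then
\[
\Risk(\F)\asymp\frac{\log(1+\rho)}{\log(e+\Delta)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
All upper bounds on $\Risk(\F)$ come from Theorem~\ref{th:upper}. If $\rho\ge1$, Theorem~\ref{th:easy} matches it. Suppose that $H_0\le\frac12<H_1$ and $\Delta\le\log n$. The number $\delta$ in Theorem~\ref{th:main} tends to zero uniformly in $\Delta$, so $\frac12+\delta\le H_1$, and (A1) gives $\Risk(\F)\ge\delta/4$. This proves (c) and, together with Theorem~\ref{th:free}, also (b).

Suppose that the condition in (a) holds. The bound of Theorem~\ref{th:upper} tends to zero along subsequences on which $\Delta_n$ is bounded. Along subsequences on which $\Delta_n\to\infty$, it is at most
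\[
\frac{C}{\log\Delta_n}+C\Bigl(1-H_0-\frac{\log\log n}{2\log\Delta_n}\Bigr)_+\longrightarrow0 .
\]
If the condition fails, then along a subsequence $\Delta_n\to\infty$ and $\rho\ge\Delta_n^\eta$ for some $\eta>0$. By (c) the risk stays bounded away from zero along this subsequence.
\end{proof}

\begin{remark}
Lemma~\ref{lem:cell}, and the way we join the cells, use the Markov property of Brownian motion. For a fixed mesh and an interval that does not satisfy $H_0\le\frac12<H_1$, we prove only that $c/\log n\le\Risk(\F)\le C/\sqrt{\log n}$. We do not determine the exact order in that case.
\end{remark}

\section{Appendix: Standard results}

\begin{enumerate}[({A}1)]
\item \emph{Le Cam's method} \cite{Tsy}. Suppose that two indices $H,H'\in[H_0,H_1]$, each with a random drift in a given class, produce laws of the observations at distance at most $1$. Then the minimax risk over that class is at least $|H-H'|/4$.

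\item \emph{Gaussian maxima} \cite{BLM,LLR}. Let $(\zeta_j)_{j\le n}$ be centered Gaussian with unit variances. Then $\max_j\zeta_j$ and $\max_j|\zeta_j|$ have variance at most $1$, and $\E\max_j|\zeta_j|\le\sqrt{2\log(2n)}$. Increasing the correlations does not increase $\E\max_j\zeta_j$ (Slepian). For a stationary sequence whose correlations satisfy $R(j)\log j\to0$, the difference $\max_{j\le n}\zeta_j-\sqrt{2\log n}$ tends to zero in probability (Berman).

\item \emph{Gebelein's inequality} \cite{Jan}. If $Z_1,Z_2$ are jointly normal with correlation $R$, then any square integrable $F(Z_1)$ and $G(Z_2)$ have correlation of modulus at most $|R|$.

\item \emph{Doob's transform}, a consequence of Girsanov's theorem \cite{RY}. Let $h>0$ be a smooth solution of $\partial_th+\frac12h''=0$ on $[0,\tau]\times\R$, with $h'/h$ bounded and Lipschitz in space. The diffusion with drift $h'/h$, started at $x$, has at time $\tau$ the density $y\mapsto h(\tau,y)/h(0,x)$ relative to $N(x,\tau)$.

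\item \emph{Girsanov's theorem and Pinsker's inequality} \cite{RY,Tsy}. For $H=\frac12$, the laws of the solutions of \eqref{eq:sde} with bounded drifts $f_1$ and $f_2$, on a finite time interval, are at distance at most $\bigl(\int\|f_1(t,\cdot)-f_2(t,\cdot)\|_\infty^2\,dt\bigr)^{1/2}$.
\end{enumerate}

\end{document}
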